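# Self-Generated Noise Selects Flat Minima by an Epidemic Law in a Solvable High-Dimensional Model of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The training loss sets the noise of stochastic gradient descent (SGD). That noise moves the weights between valleys, which changes the curvature and hence the loss. Most theories of valley selection cut this loop, either by prescribing the temperature or by testing stability at a fixed minimum. We solve the closed loop for one-pass, constant-step minibatch SGD on a network with Gaussian inputs, $N$ two-valley units and many soft linear directions. The network has $2^N$ zero-loss minima, and the units start at valley bottoms. We let $N\to\infty$ and then take a limit in which the temperature is low and changes slowly.

When the soft curvature tends to zero, we find the final Hessian trace in closed form. In particular, sampling noise alone can move all but a vanishing fraction of the units from sharp to flat valleys while every minimum is stable. Near the stability threshold, the final fraction of sharp units solves a generalized Kermack–McKendrick final-size equation, in which transient freezing and dynamical instability are two separate terms. In both limits, stronger noise never gives a sharper solution. Near the threshold, a cold unstable start ends strictly inside the stable region, and a sharper start ends flatter.

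## I. Introduction

Larger learning rates and smaller batches tend to give flatter solutions, and flat solutions often generalize well [1–3]. When the loss has many separate global minima, an explanation of this trend should predict which of them SGD reaches.

One explanation is dynamical instability: SGD cannot settle in a minimum that is too sharp [4]. Chemnitz and Engel used a Lyapunov exponent to characterize which regular minima are possible limits [5]. Such criteria do not choose among stable minima, and they do not say where SGD lands after leaving an unstable one.

A second explanation is activated hopping. Noise aligned with the Hessian empties sharp valleys faster than flat ones [6,7], and the long-run distribution under persistent noise is known to exponential order [8]. Yang, Zhang, Ouyang, Tang and Tu [9] observed that hopping is transient and stops at a freezing time. Using a two-valley model, they argued that stronger noise then favors the flat valley even when both valleys are stable. Their model postulates the noise and prescribes how the landscape evolves, and their freezing criterion is heuristic. The classical theory of freezing also takes the cooling schedule as given [10,11].

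For SGD on a square loss, the temperature is proportional to the current loss [12,13]. The loss is in turn sustained by fluctuations whose size depends on the occupied valleys. Each hop therefore changes the temperature that governs later hops. Analyses of drift along a connected manifold of minima [14,15] do not address this feedback. Nor do studies of the catapult and of self-stabilization [16–18], in which the curvature changes continuously.

In this paper we solve the feedback problem for a network in which every unit has the cusped two-valley profile of Ref. [9]. The algorithm is plain SGD, with no injected noise and no schedule. Theorem 1 shows that freezing acts as a second stability threshold, and it proves the central claim of Ref. [9] in this model. Theorem 2 combines freezing and instability in one equation, which generalizes the equation for the final size of an epidemic [19]. To our knowledge these are the first rigorous selection laws for SGD among exponentially many isolated minima in which the temperature is determined self-consistently.

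## II. Results

### A. A network with $2^N$ valleys and Hessian-aligned noise

Fix a flatness ratio $\gamma>1$ and a soft curvature $0<\lambda\le1$. The parameters are $\theta\in\mathbb R^N$ and $v\in\mathbb R^d$. On a standard Gaussian input $(x,z)\in\mathbb R^{N+d}$, the network outputs

$$
\sum_{j=1}^N\varphi(\theta_j)x_j+\sqrt\lambda\,\langle v,z\rangle,\qquad \varphi(\theta)=\max(\theta/\sqrt\gamma,\,-\theta).
$$

The label is $\sum_jx_j$, and the sample loss is half the squared error. The population loss is

$$
\mathcal L=\sum_jU(\theta_j)+\tfrac\lambda2|v|^2,\qquad U=\tfrac12(\varphi-1)^2. \tag{1}
$$

Each unit has a sharp minimum at $\theta_{\rm s}=-1$ and a flat minimum at $\theta_{\rm f}=\sqrt\gamma$. They are separated by a ridge of height $1/2$ at the origin. The curvature is $h(\theta)=h_{\rm s}=1$ for $\theta<0$ and $h(\theta)=h_{\rm f}=1/\gamma$ for $\theta\ge0$. At the ridge we use right derivatives.

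SGD uses a constant learning rate $\eta$ and $B$ fresh samples per step. Its gradient covariance is exactly

$$
(2\mathcal L\,\mathbf H+\nabla\mathcal L\,\nabla\mathcal L^{\top})/B,
$$

where $\mathbf H$ is diagonal with entries $h(\theta_j)$ and $\lambda$. The Hessian alignment assumed in Ref. [9] is thus a property of the model.

Let $p_N$ be the fraction of units with $\theta_j<0$. Full-batch descent with a small step keeps each unit on its side of the ridge. Hence $p_N$ is also the sharp fraction that the continuation experiment of Ref. [9] would measure.

### B. The loss sets its own temperature

Define

$$
T=\frac{\eta\mathcal L}{B},\qquad S=\frac{\eta\lambda|v|^2}{2B},\qquad \varepsilon=\frac{\eta N}{B},\qquad b=\frac{\eta\lambda d}{2B}.
$$

Here $T$ is the temperature and $S$ is the part of it supplied by the soft directions. We let $N\to\infty$ with $B,\gamma,\lambda,\varepsilon$ fixed and $b$ tending to a positive constant. Time is $t=\eta n$, where $n$ counts steps.

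Initially every unit sits at a valley bottom. The sharp fraction tends to $p_0\in(0,1]$, and $S$ tends to $S_0>0$. We write $\mathcal L_0=BS_0/\eta$ for the initial loss. From this start, full-batch descent never moves a unit.

**Proposition 1.** *The empirical law of the unit trajectories, together with $S$ and $T$, is tight on bounded time intervals. Every limit point almost surely solves the Itô system*

$$
\begin{aligned}
d\theta_t&=-U'(\theta_t)\,dt+\sqrt{2T\,h(\theta_t)}\,dW_t,\\
\dot S&=-2\lambda(S-bT),\qquad T=S+\varepsilon\,\mathbb E\,U(\theta_t).
\end{aligned} \tag{2}
$$

Limits of this kind are known for least squares and for diagonal linear networks [20,21]. Our task is to solve Eq. (2) over times long enough for barriers to be crossed.

At a minimum with sharp fraction $p$,

$$
\frac{\eta\,\mathrm{tr}\,\mathbf H}{2B}=a(p)+b,\qquad a(p)=\frac\varepsilon2\,\bar h(p),\qquad \bar h(p)=p+\frac{1-p}{\gamma}.
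$$

The linearized second-moment recursion contracts when $\sum_i\eta H_{ii}/[2B-(B+1)\eta H_{ii}]<1$. As $N\to\infty$, this stability condition becomes $a(p)+b<1$. Define $\alpha,p_c,\delta,\Lambda$ by

$$
a(p)+b-1=\alpha(p-p_c),\qquad \alpha=\frac\varepsilon2\Big(1-\frac1\gamma\Big),\qquad \delta=2\lambda\alpha,\qquad\Lambda=\ln\frac1\delta. \tag{3}
$$

A minimum is stable if $p<p_c$, so all minima are stable if $p_c>1$. We assume throughout that $\varepsilon<2$ and $p_c>0$.

The rate $\delta$ sets the speed at which the soft directions heat or cool. Once the units have equilibrated within their valleys, the temperature is

$$
T_0=\frac{S_0}{1-a(p_0)}.
$$

We consider families of parameters with $\delta\to0$ and use two notions of outcome.

- SGD **selects** $p_\infty$ if the following holds for each $\sigma>0$ and all sufficiently small $\delta$. There is a $t_*<\infty$ such that $\Pr(|p_N(t)-p_\infty|>\sigma)\to0$ as $N\to\infty$, for every fixed $t\ge t_*$.
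- SGD **freezes at** $p_\infty$ if, in addition, the iterates converge to a global minimum whose sharp fraction is within $\sigma$ of $p_\infty$, with probability tending to one as $N\to\infty$.

### C. Freezing acts as a second stability threshold

**Theorem 1.** *Fix $\gamma,\varepsilon,b,p_0$ with $\varepsilon<2$ and $p_c>0$. Let $\lambda\to0$ with $2\Lambda S_0\to s\in[0,\infty)$, and define $p_*$ by $a(p_*)=1-s$. Then SGD selects*

$$
p_\infty=\max\{0,\ \min(p_0,\,p_c,\,p_*)\}. \tag{4}
$$

*If $p_\infty<p_c$, it freezes at $p_\infty$.*

In the original variables, the units' contribution to the final Hessian trace is, to leading order,

$$
N\bar h(p_\infty)=\max\Big\{\frac N\gamma,\ \min\Big[N\bar h(p_0),\ \frac{2B}\eta-\lambda d,\ \frac{2B}\eta-4\Lambda\mathcal L_0\Big]\Big\}. \tag{5}
$$

The second entry of the minimum is the usual stability bound. The third comes from freezing. Hops are frequent on the time scale $1/\delta$ when $T>1/(2\Lambda)$. Each hop into a flat valley lowers $T\approx S/(1-a(p))$, so hopping continues until it has cooled the network to that level. Freezing is the stricter constraint when $4\Lambda\mathcal L_0>\lambda d$.

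For example, take $p_0=1$ and $s\ge1$, and choose $\varepsilon$ and $b$ small. Every minimum is then stable by as wide a margin as one likes. Full-batch descent converges to the sharpest of the $2^N$ minima, whereas SGD freezes at $p_\infty=0$.

### D. Near the threshold, hopping obeys an epidemic law

In Theorem 1 each hop cools the network at once. When the units carry only a small share of the Hessian trace, this immediate effect weakens. Hops then act mainly by changing the rate of heating or cooling, and the dynamics can overshoot.

The escape rate from a sharp valley at inverse temperature $\beta$ is asymptotic to

$$
k(\beta)=A\sqrt\beta\,e^{-\beta/2},\qquad A=\frac{1}{\sqrt{2\pi}\,(1+\gamma^{-1/2})}. \tag{6}
$$

**Theorem 2.** *Fix $\gamma$, $p_0\in(0,1]$ and $p_c\in(0,\infty)$, with $p_0\ne p_c$. Let $\delta\to0$, with $\lambda\le1$ either fixed or varying, in such a way that*

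$$
\alpha\Lambda\to\mu\in[0,\infty),\qquad \frac{2T_0\,k(1/T_0)}{\delta}\to I\in[0,\infty).
$$

*Then SGD freezes at the unique $p_\infty\in(0,p_0]$ with $p_\infty<p_c$ that solves*

$$
\int_{p_\infty}^{p_0}\Big(\frac{p_c}{p}-1\Big)e^{\mu(p_0-p)}\,dp=I. \tag{7}
$$

Equation (7) has a simple interpretation. Measure time in units of $1/(\delta\Lambda)$, and let $y$ be the escape rate in these units. To leading order,

$$
\dot p=-yp,\qquad \dot y=y\,(p-p_c)-\mu y^2p. \tag{8}
$$

For $\mu=0$ this is the susceptible–infected–removed model. Sharp units are the susceptibles, and the escape rate plays the role of the infected population. Equation (7) becomes the Kermack–McKendrick relation

$$
p_c\ln\frac{p_0}{p_\infty}=p_0-p_\infty+I. \tag{9}
$$

Transient freezing enters through $I$, which measures the hopping activity present at the start. It gives $p_\infty<p_0$ even when all minima are stable. Instability enters through the basic reproduction number $p_0/p_c$. When this number exceeds one, hopping takes off even for $I=0$.

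### E. Stronger noise and sharper starts give flatter solutions

**Corollary.** *The limiting fractions in Theorems 1 and 2 have the following properties.*

1. *In Theorem 1, raising $\eta/B$ with the network and initialization fixed never increases $p_\infty$. It strictly decreases $p_\infty$ when $0<p_\infty<p_0$.*
2. *In Theorem 2, $p_\infty$ is strictly decreasing in $I$. It is strictly increasing in $p_c$ when $p_\infty<p_0$.*
3. *In Theorem 2 with $I=0$ and $p_0>p_c$, the final fraction lies strictly below $p_c$ and is strictly decreasing in $p_0$.*
4. *As $\mu\to\infty$ with $I$ fixed, the root of Eq. (7) tends to $\min(p_0,p_c)$.*

*Proof.* Part 1 follows from Eq. (5). For parts 2 and 3, multiply Eq. (7) by $e^{-\mu p_0}$. The left side is then decreasing in $p_\infty<p_c$, increasing in $p_c$, and decreasing in $p_0>p_c$. For part 4, if $p_\infty$ stayed a fixed distance below $\min(p_0,p_c)$, the integral in Eq. (7) would diverge with $\mu$. ∎

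Within the scaling window of Theorem 2, raising $\eta/B$ lowers $p_c$, does not lower $I$, and leaves $\mu$ unchanged. Stronger noise therefore favors flatness in this regime as well.

As an illustration, take $\mu=I=0$ and $p_c=1/2$. Stability requires only that half of the units be flat. A start with $p_0=1$ ends with about $80\%$ of them flat. A start with $p_0$ just above $1/2$ ends with barely half of them flat.

## III. Discussion

In this model, instability and transient freezing are parts of one process. The soft directions store the loss that keeps the units hot, and the occupied valleys determine whether that store grows or decays.

SGD is often observed near its stability threshold [22]. For a cold unstable start, our results distinguish landing on that threshold from overshooting it. The deciding quantity is $\mu=\alpha\Lambda$, where $\alpha$ is the share of the stability budget that hopping can release. Finite $\mu$ gives an overshoot, and the overshoot disappears as $\mu\to\infty$.

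Reference [9] mentions the Mpemba effect as an analogy. Part 3 of the Corollary gives an actual reversal of order: of two cold unstable starts, the one farther from the stable region ends deeper inside it.

The results have definite limits. The units are scalar and piecewise linear, the soft directions share one curvature, and the inputs are fresh Gaussian samples. We take $N\to\infty$ before $\delta\to0$ and give no rates of convergence. In the marginal case $p_\infty=p_c$ of Theorem 1, we prove selection but not convergence of the iterates. When $p_\infty=0$, we do not resolve the small residual fraction of sharp units estimated in Ref. [9]. All minima here have zero population loss, so the theorems concern flatness and make no claim about generalization.

## Appendix: Proofs

Write $\mathcal A_Tf=Thf''-U'f'$ for the generator in Eq. (2), and put

$$
V(\theta)=\frac{U(\theta)-\frac12}{h(\theta)}=\frac{\theta^2}{2}-\max(\sqrt\gamma\,\theta,-\theta).
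$$

Away from the ridge, $U'=hV'$, $U'^2=2hU$ and $U'V'=2U$. Both $U$ and $V$ have a concave kink at the ridge.

In Secs. 1 and 7, constants may depend on every parameter except $N$. In Secs. 2–6, constants and $o(1)$ terms are uniform in time and over solutions of Eq. (2), and $o(1)$ refers to $\delta\to0$. In both theorems, $\varepsilon$ stays bounded away from $2$, $p_c$ is fixed, and $b<1$.

### 1. The high-dimensional limit

We use the martingale approach to propagation of chaos [23]. Let

$$
\rho=\big((\varphi(\theta_j)-1)_j,\ \sqrt\lambda\,v\big),\qquad |\rho|^2=2\mathcal L.
$$

An SGD step equals $-\eta\,\mathrm{diag}(\varphi'(\theta_j),\sqrt\lambda)\,G$, where $G=B^{-1}\sum_{i\le B}X_i\langle X_i,\rho\rangle$ and the $X_i$ are standard Gaussian vectors. The vector $G$ has mean $\rho$ and covariance $(|\rho|^2\,\mathrm{Id}+\rho\rho^\top)/B$. Conditionally on the past, the increment $\Delta_j$ of $\theta_j$ therefore satisfies

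$$
\begin{gathered}
\mathbb E\Delta_j=-\eta U'(\theta_j),\qquad \mathbb E\Delta_j^2=2\eta Th(\theta_j)+O(\eta^2\rho_j^2),\\
\mathbb E\Delta_j^4\le C\eta^2T^2,\qquad |\mathrm{Cov}(\Delta_i,\Delta_j)|\le\eta^2|\rho_i\rho_j|\quad(i\ne j).
\end{gathered}\tag{A1}
$$

The same formulas hold for the coordinates of $v$, with $\lambda v_j^2/2$ and $\lambda$ in place of $U$ and $h$.

*Tightness.* Put $Q=1+(|\theta|^2+|v|^2)/N$. Then $T\le CQ$, and the conditional mean of $Q$ grows by at most a factor $1+C\eta$ per step. By the maximal inequality, on a bounded time interval we may stop the process when $Q$ exceeds a large constant.

Gronwall's and Burkholder's inequalities then give $\mathbb E\sup_t\theta_j^4\le C$ and $\mathbb E|\theta_j(t_2)-\theta_j(t_1)|^4\le C|t_2-t_1|^2$ at step times, uniformly in $j$ and $N$. Hence the empirical laws are tight and $U$ is uniformly integrable.

The increment of $S$ has conditional mean $-2\eta\lambda(S-bT)+o(\eta)$ and conditional variance $O(\eta^2)$. Thus $S$ and $T$ are tight, and every limit satisfies the second line of Eq. (2). In particular, $T\ge S\ge S_0e^{-2\lambda t}$ in the limit.

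*Identification.* Let $f$ have bounded derivatives of orders one to three. Let $\Psi$ be a bounded continuous function of a path up to time $t_1$. Then

$$
\frac1N\sum_j\Psi(\theta_j)\Big[f(\theta_j(t_2))-f(\theta_j(t_1))-\int_{t_1}^{t_2}\mathcal A_Tf(\theta_j)\,dt\Big]\longrightarrow0 \tag{A2}
$$

in $L^1$, with the integral read as a sum over steps. Indeed, by (A1), the first- and second-order martingale terms in Taylor's expansion have total variance $O(1/N)$. The remainders sum to $O(\sqrt\eta)$.

The function $\mathcal A_Tf$ is discontinuous only at the ridge. Apply (A2) with $\Psi=1$ to a convex $f$ that has $f''=1$ on $[-r,r]$ and $|f'|\le4r$. Since $T$ is bounded below, the average time spent in $(-r,r)$ is at most $Cr+o(1)$. Limit laws therefore spend no time at the ridge.

We may now pass to the limit in (A2), for a countable determining family of $f,\Psi,t_1,t_2$. This gives the martingale problem for Eq. (2) and proves Proposition 1. We will not need uniqueness, because everything below holds for every solution.

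### 2. Equipartition in the valleys

Let $p(t)=\Pr(\theta_t<0)$. For $i\in\{\rm s,f\}$, choose a smooth cutoff $0\le\chi_i\le1$. It equals one on the part of valley $i$ where $U\le1/8$, and it is supported on the part where $U\le1/4$. Define

$$
n_i=\mathbb E\chi_i,\qquad m_i=\mathbb E[\chi_iU],\qquad q=\mathbb E(U-\tfrac1{16})_+,
$$

$$
\tilde a=\frac\varepsilon2\sum_ih_in_i,\qquad \hat T=\frac{S}{1-\tilde a},\qquad \beta=\frac1{\hat T},\qquad e_i=m_i-\frac{\hat Th_in_i}2 .
$$

Then $\hat T(0)=T_0$ and $\tilde a=a(p)+O(\varepsilon q)$.

Fix $K\ge2$ with $T_0\le K/(2\Lambda)$. Let $t_K\le\infty$ be the first time at which $\hat T=K/\Lambda$. Put $\kappa=1/(25K)$ and $\zeta=\kappa/5$.

**Lemma 1.** *For small $\delta$, on $[0,t_K)$,*

$$
\mathbb E\,e^{(1-\zeta)\beta U}\le C,\qquad q\le\delta^\kappa\hat T,\qquad |\dot{\hat T}|\le C\delta^\kappa\hat T,
$$

$$
|T-\hat T|\le C\varepsilon(\delta^\kappa+e^{-ct})\,\hat T.
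$$

*Proof.* As long as $T\le1$, Itô's formula gives

$$
\dot n_i=O(q),\qquad \dot m_i=-2h_im_i+Th_i^2n_i+O(q).
$$

Combining these with Eqs. (2) and (3), we obtain

$$
T-\hat T=\varepsilon\sum_ie_i+O(\varepsilon q), \tag{A3}
$$

$$
\dot S=\delta\hat T\,(p-p_c+O(q))+2\lambda b\,(T-\hat T), \tag{A4}
$$

$$
\dot e_i=-2h_ie_i+\varepsilon h_i^2n_i\sum_je_j+O(q+|\dot{\hat T}|). \tag{A5}
$$

Let $D=\sum_i|e_i|/h_i$ and $D_+=\sum_i(e_i)_+/h_i$. Since $\varepsilon\sum_ih_in_i=2\tilde a$ stays below $2$ by a fixed amount, (A5) implies

$$
\dot D\le-cD+C(q+|\dot{\hat T}|), \tag{A6}
$$

and the same inequality holds for $D_+$.

Initially $q=D_+=0$. Consider the maximal interval in $[0,t_K)$ on which $q$ and $D_+$ are at most $\delta^{\kappa/2}\hat T$. We always have $e_i\ge-\hat T/2$, and $\lambda\varepsilon=O(\delta)$. On this interval, (A3) and (A4) therefore give

$$
T\le(1+C\delta^{\kappa/2})\hat T,\qquad |\dot S|\le C\delta S,\qquad |\dot{\hat T}|\le C(\delta+q)\hat T. \tag{A7}
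$$

Let $\tilde\beta=(1-\zeta)\beta$ and $F=e^{\tilde\beta U}$. For small $\delta$ we have $T\tilde\beta\le1-\zeta/2$. Away from the ridge,

$$
\mathcal A_TF=\tilde\beta F\big[Th^2-2hU(1-Th\tilde\beta)\big]\le F\Big(1-\frac\zeta\gamma\ln F\Big).
$$

By (A7), $\partial_tF\le\frac{\zeta}{2\gamma}F\ln F$. Hence $(\partial_t+\mathcal A_T)F\le C-F$. The local-time term at the concave kink is nonpositive. Localization and Fatou's lemma now give $\mathbb EF\le C$, because $F=1$ initially.

It follows that $q\le Ce^{-\beta/20}\le\delta^\kappa\hat T$, since $\beta\ge\Lambda/K$. Equation (A7) then gives $|\dot{\hat T}|\le C\delta^\kappa\hat T$. Applying (A6) to $D_+/\hat T$ gives $D_+\le C\delta^\kappa\hat T$.

Both defining inequalities have been strictly improved, so by continuity the maximal interval is all of $[0,t_K)$. Finally, (A6) gives $D\le C(\delta^\kappa+e^{-ct})\hat T$, and (A3) completes the proof. ∎

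### 3. The escape rate at a moving temperature

We use a test function that solves a Poisson equation, a standard device in metastability [24]. Let $M_{\rm s}$ and $M_{\rm f}$ be the integrals of $e^{-\beta V}$ over the negative and positive half-lines. Define

$$
J(\theta)=\begin{cases}M_{\rm s}^{-1}\int_{-\infty}^\theta e^{-\beta V},&\theta\le0,\\[2pt] M_{\rm f}^{-1}\int_\theta^\infty e^{-\beta V},&\theta\ge0,\end{cases}
$$

$$
g=Je^{\beta V},\qquad Z=\int_{\theta_{\rm s}}^{\theta_{\rm f}}g,\qquad \psi_\beta(\theta)=\frac1Z\int_\theta^{\theta_{\rm f}}g.
$$

The function $\psi_\beta$ is $C^1$ and piecewise $C^2$, with $\psi_\beta(\theta_{\rm s})=1$ and $\psi_\beta(\theta_{\rm f})=0$. Since $\mathcal A_{1/\beta}f=(h/\beta)\,e^{\beta V}(e^{-\beta V}f')'$, we have

$$
\mathcal A_{1/\beta}\psi_\beta=-k_{\rm s}\mathbf 1_{\theta<0}+k_{\rm f}\mathbf 1_{\theta>0},\qquad k_i=\frac{h_i}{\beta ZM_i}. \tag{A8}
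$$

As $\beta\to\infty$, Laplace's method gives

$$
M_i\sim\sqrt{2\pi/\beta}\;e^{\beta/(2h_i)},\qquad \beta Z\to1+\gamma^{-1/2}.
$$

Thus $k_{\rm s}\sim k(\beta)$ and $k_{\rm f}=o(k_{\rm s})$.

**Lemma 2.** *Let $P(t)=\mathbb E\,\psi_{\beta(t)}(\theta_t)$. Then $P(0)=p_0$, and on $[0,t_K)$,*

$$
|P-p|+|\dot P|\le C\beta^2e^{-(1-\zeta)\beta/2}. \tag{A9}
$$

*If also $t\ge\Lambda^2$ and $\beta\le5\Lambda$, then $\dot P=-k(\beta)\,(P+o(1))$.*

*Proof.* Let $R=e^{\beta U}$ on $[\theta_{\rm s},\theta_{\rm f}]$, and let $R=1$ elsewhere. Between the minima, $g\le e^{\beta V}\le e^{-\beta/2}R$. Outside them, the Gaussian tail bound gives $g\le Ce^{-\beta/2}$.

The derivative $\partial_\beta\ln J$ is a difference of two means of $V$ under truncated Gaussian laws. Hence $|\partial_\beta g|\le C(1+\theta^2)g$ and $|\partial_\beta\ln Z|\le C$.

On each side of the ridge, integrate from the minimum on that side. Along the way $R$ does not decrease, and the value of $\psi_\beta$ at the minimum does not depend on $\beta$. We obtain

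$$
|\psi_\beta-\mathbf 1_{\theta<0}|+|\partial_\beta\psi_\beta|\le C\beta(1+|\theta|^3)e^{-\beta/2}R.
$$

Equation (A8) also gives $|\psi_\beta''|\le C\beta^2(1+|\theta|)e^{-\beta/2}R$. Because $U\le1/2$ between the minima, Lemma 1 yields

$$
\mathbb E[(1+|\theta|^3)R]\le Ce^{\zeta\beta/2}.
$$

By Itô's formula, for almost every $t$,

$$
\dot P=-k_{\rm s}p+k_{\rm f}(1-p)+(T-\hat T)\,\mathbb E[h\psi_\beta'']+\dot\beta\,\mathbb E[\partial_\beta\psi_\beta].
$$

These bounds and Lemma 1 prove (A9).

For $t\ge\Lambda^2$, the last two terms are $O(\delta^\kappa\beta^2e^{\zeta\beta/2}e^{-\beta/2})$. If $\beta\le5\Lambda$, then $\delta^\kappa e^{\zeta\beta/2}\le\delta^{\kappa/2}$, so these terms are $o(k(\beta))$. ∎

### 4. The reduced dynamics

Put $t_0=\Lambda^2$ and $\xi=(1-a(P))/S$. Lemmas 1 and 2 give $\xi=\beta(1+O(\delta^\kappa))$. By (A7) and (A9), $t_K>t_0$, and

$$
P(t_0)=p_0+O(\delta^\kappa),\qquad S(t_0)=S_0(1+O(\delta\Lambda^2)).
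$$

On $[t_0,t_K)$, Lemma 2 and (A4) give

$$
\dot P=-k(\xi)\,(P+o(1))\quad\text{if }\xi\le4\Lambda,\qquad |\dot P|\le e^{-\xi/3}\quad\text{always}, \tag{A10}
$$

$$
\frac{\dot S}S=\frac{\delta\,(P-p_c+o(1))}{1-a(P)},\qquad \frac{\dot\xi}\xi=-\frac{\alpha\dot P+\delta\,(P-p_c+o(1))}{1-a(P)}. \tag{A11}
$$

Call a time *cold* if $\xi>4\Lambda$.

**Lemma 3.** *Fix $\sigma>0$ and let $\delta$ be small.*

*(a) Suppose $|P-p_c|\ge\sigma$ throughout a time interval. Its cold times form one subinterval, possibly empty. This subinterval is initial if $P>p_c$ and terminal if $P<p_c$. On it, $\ln\xi$ changes at a speed of at least $c\sigma\delta$, and $\int|\dot P|\,dt=o(1)$.*

*(b) For all $t_0\le t<t'<t_K$, we have $P(t')\le P(t)+\sigma$.*

*Proof.* If $\xi\ge7\Lambda/2$, then $|\dot P|\le\delta^{7/6}=o(\delta)$. By (A11), $\dot\xi/\xi$ then has the sign of $p_c-P$ and has size at least $c\sigma\delta$. This gives the stated structure. It also bounds the cold integral by

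$$
\frac{C}{\sigma\delta}\int_{4\Lambda}^\infty e^{-\xi/3}\,d\xi=O(\delta^{1/3}/\sigma).
$$

If (b) failed, $P$ would cross upward through an interval of length $\sigma/8$ that lies above $\sigma/8$ and at distance at least $\sigma/8$ from $p_c$. During that crossing, $\dot P<0$ at times that are not cold. By (a), the cold times contribute $o(1)$. This is a contradiction. ∎

### 5. The limit of vanishing soft curvature

We prove the analogue of Theorem 1 for $P$. Here $\alpha$ is a positive constant. For fixed $\sigma,\sigma'>0$, Eqs. (A10) and (A11) show that

$$
\xi\le2\Lambda(1-\sigma'),\quad P\ge\sigma\qquad\Longrightarrow\qquad \dot P\le-\tfrac\sigma2\delta^{1-\sigma'},\quad\dot\xi>0. \tag{A12}
$$

*The temperature stays low.* Fix $0<\sigma_0<\min(p_0,p_c)/2$. Until $P$ reaches $\sigma_0$, (A12) gives $\xi\ge\min(\xi(t_0),\Lambda)$.

After $P$ reaches $\sigma_0$, Lemma 3(b) keeps it a fixed distance below $p_c$, so $S$ decreases. Since $1-a(P)$ is bounded above and below by positive constants, $\xi$ can then fall only by a bounded factor. Thus $t_K=\infty$ for a sufficiently large fixed $K$.

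*Upper bound.* Fix a small $\sigma>0$. By Lemma 3(b), it suffices to show that $P$ at some time lies below each of the three levels

$$
p_0+\sigma,\qquad p_c+\sigma,\qquad \max(p_*,0)+\sigma.
$$

It lies below the first at time $t_0$.

While $P\ge p_c+\sigma$, the quantity $S$ grows exponentially at a rate of at least $c\sigma\delta$. Since $S\le K/\Lambda$, this cannot continue indefinitely.

The third level matters only if $s>0$, since otherwise $p_*>1$. For $t\le t_0+1/(\delta\Lambda)$ we have $S=S_0(1+o(1))$. During this period, $P\ge\max(p_*,0)+\sigma$ implies $\xi\le2\Lambda(1-c\sigma)$. By (A12), $P$ drops below the third level before the period ends.

*Lower bound.* We may assume $p_\infty>0$. Take $0<3\sigma<p_\infty$, and suppose that $P$ first reaches $p_\infty-\sigma$ at time $t_1$. We claim that, for every fixed $\sigma'>0$ and small $\delta$,

$$
\xi(t_1)\ge2\Lambda(1-\sigma').
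$$

Otherwise, (A12) shows that $\xi<2\Lambda(1-\sigma')$ throughout $[t_0,t_1]$, and hence that $t_1-t_0=o(1/\delta)$. Then $S(t_1)=S_0(1+o(1))$. But $1-a(P(t_1))\ge s+\alpha\sigma$, which gives $\xi(t_1)>2\Lambda$. This contradiction proves the claim.

After $t_1$, Lemma 3(b) gives $P\le p_c-\sigma/2$. Hence $S$ decays exponentially at a rate of at least $c\sigma\delta$.

Suppose that $P$ later reaches $p_\infty-2\sigma$ at time $t_2$. From then on, $1-a(P)$ exceeds its value at $t_1$ by a factor of at least $1+\alpha\sigma/2$. Taking $\sigma'$ small compared with $\alpha\sigma$, we get

$$
\xi(t)\ge2\Lambda(1+c\sigma)\,e^{c\sigma\delta(t-t_2)},\qquad t\ge t_2.
$$

Therefore $\int_{t_2}^\infty k(\xi)\,dt=o(1)$. By (A10) and Lemma 3(a), $P$ never falls below $p_\infty-3\sigma$.

Thus $P$ eventually stays within any prescribed distance of $p_\infty$. If $p_\infty<p_c$, then (A11) also shows that $S$, and with it $T$, tends to zero exponentially.

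### 6. The final-size equation

We now work under the assumptions of Theorem 2. Since $\alpha\Lambda$ is bounded, $\varepsilon\to0$ and $a(P)\to0$. Put

$$
Y=\frac{2k(\xi)}{\delta\xi}=\frac{2A}{\delta}\,\xi^{-1/2}e^{-\xi/2}.
$$

Whenever $Y$ is bounded, $\xi\ge2\Lambda(1-o(1))$. In the same way, finiteness of $I$ gives $T_0\le(1+o(1))/(2\Lambda)$. We may therefore take $K=2$, and the time $t_K$ cannot occur while $Y$ remains bounded. The estimates at the start of Sec. 4 give $Y(t_0)\to I$.

From (A11),

$$
\dot Y=\frac{1+1/\xi}{1-a(P)}\Big[k(\xi)\,(P-p_c+o(1))+\frac{\alpha\xi}2\,Y\dot P\Big].
$$

Suppose that $\xi\le4\Lambda$ and that $Y$ is bounded. Then $(\alpha\xi/2-\mu)Y=o(1)$, because $Y=o(1)$ unless $\xi/(2\Lambda)\to1$. In the time variable $u=\int k(\xi)\,dt$, we obtain

$$
\frac{dP}{du}=-P+o(1),\qquad \frac{dY}{du}=P-p_c-\mu PY+o(1). \tag{A13}
$$

Without the error terms, the solution started from $(p_0,I)$ is

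$$
\bar P=p_0e^{-u},\qquad \bar Y=e^{-\mu(p_0-\bar P)}\big[I-\Phi(\bar P)\big],
$$

where

$$
\Phi(x)=\int_x^{p_0}\Big(\frac{p_c}r-1\Big)e^{\mu(p_0-r)}\,dr.
$$

As $x$ decreases from $p_0$, the function $\Phi(x)$ decreases while $x>p_c$ and then increases to $+\infty$. So the root $p_\infty$ in Theorem 2 exists and is unique.

Put $u_*=\ln(p_0/p_\infty)$. Then $\bar Y>0$ on $(0,u_*)$ and $\bar Y<0$ beyond $u_*$. Its only zeros are $u_*$ and, if $I=0$, the point $u=0$.

*A cold start.* If $t_0$ is cold, then $I=0$. If $p_0<p_c$, Lemma 3(a) shows that all later times are cold and that $P=p_0+o(1)$. This is the asserted value. If $p_0>p_c$, the same lemma shows that $\xi$ falls to $4\Lambda$ in finite time, with $(P,Y)=(p_0,0)+o(1)$.

*The active period.* In every remaining case, a period with $\xi\le4\Lambda$ begins at $(p_0,I)+o(1)$. By Gronwall's inequality, $(P,Y)$ stays within $o(1)$ of $(\bar P,\bar Y)$ for as long as the period lasts and $u\le u_*+1$. In particular, $Y$ stays bounded.

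Since $Y>0$, the period must end by $u=u_*+o(1)$. This takes finite time, because $k(\xi)\ge k(4\Lambda)$.

At the end of the period, $\xi=4\Lambda$ and $Y=o(1)$. Hence $u$ is within $o(1)$ of a zero of $\bar Y$. If $p_0>p_c$, Lemma 3(a) excludes the zero at $u=0$, because $\xi$ cannot cross $4\Lambda$ upward there. If $p_0<p_c$ and $I=0$, the two zeros coincide. In all cases the period ends with $P=p_\infty+o(1)$.

*The final cooling.* Since $p_\infty<p_c$, Lemma 3(a) shows that all later times are cold. Thus $t_K=\infty$, the value of $P$ changes by only $o(1)$, and $T$ tends to zero exponentially.

### 7. From the limit back to SGD

Every waiting time in Secs. 5 and 6 is bounded in terms of the parameters and the tolerance alone. The conclusions therefore hold uniformly over solutions of Eq. (2). Moreover, $|P-p|=o(1)$, and Lemma 1 shows that the mass near the ridge is $o(1)$. Proposition 1 now gives the selection statements in both theorems.

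It remains to prove freezing, which involves infinite time at finite $N$.

**Lemma 4.** *Suppose that at some step $p_N\le p_c-2\sigma$ and $T=T_1$. Let $\omega>0$ be sufficiently small and $N$ sufficiently large. Then, with conditional probability at least $1-CT_1/\omega$, SGD converges to a global minimum in which at most $\omega N$ units have changed sides.*

*Proof.* Let $\theta_j^*$ be the minimum on the side currently occupied by unit $j$. Define $\Xi_j=\min(4U^2,1)$ on that side and $\Xi_j=1$ on the other side. Set

$$
\mathcal W=\sum_j\big[V(\theta_j)-V(\theta_j^*)+\gamma\,\Xi_j(\theta_j)\big]+\tfrac12|v|^2.
$$

At every point, $\mathcal W$ is at least $\mathcal L$ plus the number of units that have changed sides. At the starting step, $\mathcal W\le C\mathcal L\le CNT_1$.

Since $V-\theta^2/2$ is concave,

$$
V(\theta+\Delta)\le V(\theta)+V'(\theta)\Delta+\tfrac12\Delta^2.
$$

The kinks of $\Xi_j$ are concave, and we set $\Xi_j'=0$ there. Elsewhere $\Xi_j''\le CU$. Also $U(\theta+\Delta)\le2U(\theta)+\Delta^2$. Therefore

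$$
\Xi_j(\theta+\Delta)\le\Xi_j(\theta)+\Xi_j'(\theta)\Delta+C\,(U(\theta)+\Delta^2)\Delta^2.
$$

Use $U'V'=2U$, $U'\Xi_j'\ge0$ and (A1), and sum over all coordinates. The conditional mean increment of $\mathcal W$ is at most

$$
-2\eta\mathcal L\Big[1-\frac{\eta\,\mathrm{tr}\,\mathbf H}{2B}-C\eta-CT\Big].
$$

While $\mathcal W\le\omega N$, we have $T\le\varepsilon\omega$ and $p_N\le p_c-2\sigma+\omega$. For small $\omega$ and large $N$, the bracket is then at least $\alpha\sigma/2$.

Thus $\mathcal W$ is a nonnegative supermartingale until it first exceeds $\omega N$. That event has probability at most $CT_1/\omega$. On its complement, $\sum_n\mathcal L_n<\infty$ almost surely. By (A1), the squared step lengths are then summable as well. The loss and the steps both tend to zero, and the global minima are isolated, so the iterates converge to one of them. ∎

Suppose that $p_\infty<p_c$, and fix a small $\delta$. By Secs. 5 and 6, the limiting temperature tends to zero uniformly over solutions, while the sharp fraction stays near $p_\infty$. Apply Lemma 4 at a fixed time $t$. Let $N\to\infty$ and then $t\to\infty$. The failure probability tends to zero, which completes the proofs of Theorems 1 and 2. ∎
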